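\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,booktabs,enumitem}
\usepackage[numbers,square]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\K}{\mathcal K}
\newcommand{\E}{\mathbb E}
\newcommand{\mis}{\operatorname{mis}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\OIG}{\mathrm{OIG}}

\title{Chain-of-Thought Learning with Tool Calls:\\
Every Learnable Class Is Learnable at Every Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study learning a next-token generator from chain-of-thought demonstrations in which an unknown, stochastic environment writes into the context between tokens. Equivalently, we study imitation of a deterministic expert. Bounds independent of the length $T$ were available in this setting only under assumptions stronger than learnability, such as finite Graph dimension. We prove that learnability of a single token is enough. For every class of DS dimension $d$, every alphabet and every environment, $n$ demonstrations suffice to reproduce an entire interaction except with probability $O((2^d+\log(1/\delta))/n)$, however long the interaction is. The term $2^d$ can be replaced by $d\log d+d(\log^*(nT))^3$, which is close to the term $d$ needed for one token. The learned policy adapts to its own history, and we show that it must: some class of memoryless experts with $d=1$ cannot be learned at a length-independent rate by policies with any fixed context window.
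\end{abstract}

\section{Introduction}
\label{sec:intro}

Language models increasingly reason while acting. They write a few steps, call a tool, read its output, and continue \citep{ReAct,Toolformer}. Such models are trained on demonstrations, and one wrong token can spoil a long interaction. A central finding of the theory of chain-of-thought (CoT) learning is that a model reasoning in isolation pays nothing for length: a whole chain is statistically no harder to learn than one token \citep{HMM,Li,ALM}. This paper asks whether the finding survives when part of the context is written by an environment that the learner does not know.

\paragraph{An Interactive Learning Model.}
We add an environment to the framework of Joshi et al.~\citep{Joshi}. Let $\X$ be a set of contexts, $\Sigma$ a set of tokens, and $\F$ a class of generators $f\colon\X\to\Sigma$. At step $t$ the environment produces a context $x_t$, by an arbitrary random rule that may depend on the whole past, and an expert $f_\star\in\F$ responds with $y_t=f_\star(x_t)$. The environment also decides when to stop. The result is a \emph{demonstration} $\tau=(x_1,y_1,x_2,y_2,\dots)$ of at most $T$ steps. We call its distribution $P$ \emph{realizable}, and assume nothing else about it.

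Ordinary CoT is the case $x_{t+1}=x_t\circ y_t$. With tools, $x_{t+1}=x_t\circ y_t\circ o_t$, where $o_t$ is a possibly empty tool output. When contexts are the observations of a controlled system, this is offline imitation learning \citep{RB,FBM}.

The learner receives $n$ independent demonstrations and outputs a \emph{policy} $\pi$, which chooses a token from the history and the current context. Its risk is
\begin{equation}
\label{eq:risk}
\err_P(\pi)=\Pr_{\tau\sim P}\bigl[\exists t:\ \pi(x_1,y_1,\dots,x_{t-1},y_{t-1},x_t)\neq y_t\bigr].
\end{equation}
If $\pi$ and $f_\star$ are deployed with the same environment randomness, they produce the same interaction except with probability $\err_P(\pi)$. For $T=1$ this is multiclass PAC learning, which is possible exactly when the Daniely--Shalev-Shwartz (DS) dimension $d$ of $\F$ is finite \citep{DS,BCDMY}.

\begin{table}[t]
\centering\small
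\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lccc@{}}
\toprule
\textbf{Reference} & \textbf{Risk} & \textbf{All learnable classes} & \textbf{Unknown environment}\\
\midrule
\citep{FBM} & $\log|\F|/n$ & no & yes\\
\citep{DMM} & $d_{\mathrm L}/n$ & no & yes\\
\citep{ALM} & $d_{\mathrm G}/n$ & no & yes\\
\citep{Li} & $d/n$ & yes & no\\
Boosting, as in \citep{DMY} & $d\log^2(nT)/n$ & yes & yes\\
\textbf{This work} & $2^d/n$ & yes & yes\\
\textbf{This work} & $d\,(\log d+(\log^*(nT))^3)/n$ & yes & yes\\
\midrule
Lower bound ($T=1$) & $d/n$ & &\\
\bottomrule
\end{tabular}
\caption{Risk with $n$ demonstrations at constant confidence, up to constant factors. Here $d$, $d_{\mathrm G}$ and $d_{\mathrm L}$ are the DS, Graph and Littlestone dimensions of $\F$. The results of \citep{DMM,ALM} are stated without an environment, but their proofs allow one.}
\label{tab:comparison}
\end{table}

\paragraph{Prior Work.}
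Table~\ref{tab:comparison} collects the relevant bounds. For binary tokens, Joshi et al.~\citep{Joshi} obtained a logarithmic dependence on $T$, and Hanneke, Mehalel and Moran~\citep{HMM} removed it, with a bound that can be exponential in the VC dimension. Two later results are the strongest known, and neither implies the other.

Altabaa, Lafferty and Montasser~\citep{ALM} showed that bagging consistent generators has risk $O(d_{\mathrm G}/n)$, where $d_{\mathrm G}$ is the Graph dimension. Their vote reads only the current context, so it is indifferent to where contexts come from. However, $d_{\mathrm G}$ can be infinite for a learnable class. As they point out, no finite aggregation of generators from $\F$ handles every such class \citep{AHV}.

Li~\citep{Li} obtained the optimal risk $O(d/n)$ for every learnable class. His learner considers all the traces that $\F$ could generate on the test prompt and selects one. This requires the trace to be a known function of the prompt and the generator. In an unknown environment the future contexts are unavailable when a token must be chosen, and they may carry information about that token. For a general learnable class, the best bound we know of then comes from boosting and sample compression, and it grows with $T$. This leaves the following question.
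\begin{center}
\emph{If single tokens can be learned, can interactions of any length be learned,\\ in any environment, from a number of demonstrations independent of the length?}
\end{center}

\section{Our Contributions}
\label{sec:contributions}

The answer is yes. Write $\log^*$ for the iterated logarithm, and let $T=\infty$ mean that demonstrations are finite but of unbounded length.

\begin{theorem}
\label{thm:main}
Let $\F$ have DS dimension $1\le d<\infty$, let $n\ge2$, and let $1\le T\le\infty$. There is a learner such that, for every realizable distribution $P$ over demonstrations of at most $T$ steps and every $\delta\in(0,1)$, with probability at least $1-\delta$ over $n$ demonstrations from $P$, its output $\widehat\pi$ satisfies
\[
\err_P(\widehat\pi)=O\left(\frac{\min\bigl\{2^d,\ d\log d+d\,(\log^*(nT))^3\bigr\}+\log(1/\delta)}{n}\right).
\]
The implied constant is universal.
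\end{theorem}

Finite DS dimension is necessary already for $T=1$ \citep{DS}, so we obtain a characterization.

\begin{corollary}
A class can be learned in all environments from a number of demonstrations independent of their length if and only if it is PAC learnable.
\end{corollary}

The learner is outlined in Algorithm~1. It first finds a policy that makes a bounded number of mistakes along a typical demonstration, and then repairs those mistakes.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
{\centering\textbf{Algorithm 1: Bound the Mistakes, Then Remove Them}\par}
\smallskip
\textbf{Base learner.} Every round uses fresh demonstrations.
\begin{enumerate}[leftmargin=1.6em,itemsep=0pt,topsep=2pt]
\item Start from a policy that makes at most $M$ mistakes on most demonstrations. Either let $M$ be the length, or spend $O(2^d)$ demonstrations to make $M$ depend only on $d$ (Lemma~\ref{lem:start}).
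\item For $O(\log^*M)$ rounds, reduce the mistake bound to a polylogarithm of itself times the size of the round's sample (Lemma~\ref{lem:log}).
\item Repeatedly halve the remaining mistakes (Lemma~\ref{lem:clean}).
\end{enumerate}
\textbf{Output:} A majority vote of the base learner over bootstrap samples, in which many demonstrations are concatenated and treated as one (Lemma~\ref{lem:rate}).
\end{minipage}}
\end{center}

\begin{remark}[Optimality]
A single token already requires risk $\Omega((d+\log(1/\delta))/n)$; see \citep{Li}. The first bound of Theorem~\ref{thm:main} is therefore optimal in $n$, $\delta$ and $T$. The second is optimal in all parameters up to a factor of $\log d+(\log^*(nT))^3$. We have not been able to prove a bound that is both polynomial in $d$ and entirely free of $T$, and we leave this open. Like Li's learner, ours is not computationally efficient.
\end{remark}

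\begin{remark}[Arbitrary next-token learners]
\label{rem:blackbox}
The generality matters even for binary tokens. Let $A$ be any learning algorithm and let $m\ge1$. Consider all \emph{partial} functions $f$ on which $A$ has expected error below $1/4$ from $m$ examples, under every distribution on the domain of $f$. This captures margin conditions and other promises on the contexts that occur \citep{AHHM}. Extend each $f$ outside its domain by a token private to $f$. The resulting class may have infinite Graph dimension, but facts (F1) and (F2) of Section~\ref{sec:defs} give $d<2m$. Theorem~\ref{thm:main} thus holds with $2m$ in place of $d$.
\end{remark}

The bagged generator of \citep{ALM} looks only at the current context. Our policy also uses the history, to discard candidate predictors that the interaction has refuted. Section~\ref{sec:memory} shows that this cannot be avoided, even though the expert has no memory.

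\section{Overview of Proof Ideas}
\label{sec:overview}

We think of leave-one-out prediction as a guessing game. Each player holds a demonstration. She sees the other players' demonstrations in full, and must predict her own tokens as her contexts arrive. A strategy under which few players fail gives a learner. If each player had one step, the DS dimension would provide such a strategy. The difficulty is that the players cannot agree on which steps matter, because this depends on the tokens they are trying to guess.

\paragraph{A Mistake Bound Independent of the Length.}
Suppose that Alice cannot deduce her token at some step. Then the other demonstrations are consistent with two tokens at that step, so they belong to a problem of smaller dimension. By induction, her step gives most other players a perfect predictor. This does not yet help another player, Bob, who has $T$ of her steps to choose from. But the situation is symmetric, since Bob's uncertain steps give Alice perfect predictors. Our key lemma (Lemma~\ref{lem:pair}) shows that in this symmetric situation one of the two can succeed at all such steps, with no dependence on $T$. It is proved by a descent that alternates between the two demonstrations. Applying it to every pair defines a tournament on the players, and only players of small out-degree fail. Their number doubles with each unit of dimension, which is the source of $2^d$.

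This argument needs a short list of candidate tokens at each step. As in \citep{BCDMY}, we construct lists first. That uses the same tournament together with a counting argument (Lemma~\ref{lem:count}).

\paragraph{Removing the Mistakes.}
Given a policy, mark one of its mistakes in each demonstration. We construct a \emph{patch} that repairs the marked step and damages no correct step, no matter how many correct steps there are (Lemma~\ref{lem:patch}). Selecting one step per demonstration is also the main idea of \citep{ALM}, where the selection appears only in the analysis. Here the learner must use it. We let the players choose their marks in a Nash equilibrium, which shows that some vote of few patches is perfect. If the policy makes $M$ mistakes, such a vote can be described with $O(\log^2M)$ bits per training demonstration, and halving finds it during the interaction. Iterating gives the $\log^*$.

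\paragraph{The Optimal Rate.}
Since length is nearly free, constant risk is enough. A policy that is usually perfect on a concatenation of $q$ demonstrations errs on each of them at a rate of about $1/q$. Bagging turns this into a leave-one-out bound.

\section{Technical Definitions}
\label{sec:defs}

Logarithms are natural, and $\log^*M$ is the least $j\ge1$ such that $j$ applications of $\log$ take $M$ to at most $1$. Distributions over demonstrations are taken to be discrete, so no measurability questions arise.

\paragraph{Nodes and Guesses.}
A demonstration is a finite, possibly empty, sequence of context--token pairs. A collection of demonstrations and pairs is \emph{realizable} if one $f\in\F$ agrees with all of it. A \emph{node} is a sequence $u=(x_1,y_1,\dots,x_t)$, and its context is $x_t$. A demonstration $\tau$ \emph{visits} $u$ if it begins with $u$. We then call $u$ a node of $\tau$, and write $\tau(u)$ for the next token.

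A policy maps nodes to tokens, and $\mis(\pi,\tau)$ is the number of nodes $u$ of $\tau$ with $\pi(u)\ne\tau(u)$. Mistakes are thus counted along the expert's history. A \emph{$c$-guess} $\sigma$ assigns to each node a set of at most $c$ tokens. It \emph{covers $\tau$ at $u$} if $\tau(u)\in\sigma(u)$, and it \emph{covers $\tau$} if it does so at every node of $\tau$.

\paragraph{Complexity Measures.}
A \emph{pseudo-cube} of dimension $k$ is a nonempty finite set $H\subseteq\Sigma^k$ such that, for each $h\in H$ and $j\in[k]$, some element of $H$ differs from $h$ exactly in coordinate $j$. The DS dimension of $\F$ is the largest $k$ such that the restriction of $\F$ to some $k$ contexts contains a pseudo-cube. The Natarajan dimension is defined in the same way with products $\prod_j\{a_j,a_j'\}$, $a_j\neq a_j'$, and is at most the DS dimension. We use two standard facts.
\begin{itemize}[leftmargin=2.8em,itemsep=1pt]
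\item[(F1)] In a pseudo-cube of dimension at least two, no token is private to one function. Indeed, a neighbor in another coordinate carries the same token.
\item[(F2)] Let $h$ be uniform on a pseudo-cube of dimension $2m$. Given $h$ on $m$ random coordinates, any prediction of $h$ on a fresh uniform coordinate errs with probability at least $1/4$. Indeed, that coordinate is unseen with probability at least $1/2$, and given all the others it is uniform on at least two values.
\end{itemize}

We need one external result for Theorem~\ref{thm:main}. It combines the one-inclusion predictor \citep{DS,BCDMY} with Pabbaraju's bound on the density of one-inclusion hypergraphs \citep{Pab26}, which builds on \citep{HMMS}.

\begin{lemma}[\citep{DS,Pab26}]
\label{lem:oig}
There are a universal constant $C_0$ and a rule mapping each realizable multiset $Z$ of pairs to a function $\OIG_Z\colon\X\to\Sigma$, such that every realizable $Z=((x_i,y_i))_i$ has at most $C_0d$ indices $i$ with $\OIG_{Z_{-i}}(x_i)\ne y_i$.
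\end{lemma}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

\subsection{Two Guessing Lemmas}

The lemmas of this subsection do not involve $\F$. In both, $\Sigma$ is finite, $\D$ is a finite set of demonstrations, and $c\ge1$. For $s\in\{1,2\}$, let $\bar s$ denote the other index.

\begin{lemma}[Two demonstrations]
\label{lem:pair}
For every node $u$ and token $a$, let $\alpha^1_{u,a}$ and $\alpha^2_{u,a}$ be $c$-guesses. For a pair $e=(e_1,e_2)\in\D^2$, call a node $u$ of $e_s$ \emph{telling} if $\alpha^s_{u,e_s(u)}$ covers $e_{\bar s}$. Then there are $c$-guesses $\sigma^s_\tau$, for $s\in\{1,2\}$ and $\tau\in\D$, such that for every $e\in\D^2$ there is a side $s$ for which $\sigma^s_{e_{\bar s}}$ covers $e_s$ at all of its telling nodes.
\end{lemma}

\begin{proof}
For $X\subseteq\D^2$, let
\[
A^s_X(\tau,u)=\{e_s(u):\ e\in X,\ e_{\bar s}=\tau,\ e_s\text{ visits }u\}.
\]
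Say that $e\in X$ is \emph{$s$-blocked in $X$ at $u$} if $u$ is a telling node of $e_s$ and $|A^s_X(e_{\bar s},u)|>c$. We claim that every nonempty $X$ has an element that, for some $s$, is not $s$-blocked at any node.

Call a nonempty $X$ a \emph{trap} if there are a side $s$ and a $c$-guess $\gamma$ such that every $e\in X$ satisfies both of the following:
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
\item $e$ is $s$-blocked in $X$;
\item $e$ is $\bar s$-blocked in $X$, or $\gamma$ covers $e_s$.
\end{enumerate}
A counterexample to the claim is a trap, so it suffices to show that there are no traps. Let $X$ be a smallest one, and let $u$ be a shortest node at which some element is $s$-blocked in $X$. More than $c$ tokens occur at $u$ on side $s$, so one of them, $a$, lies outside $\gamma(u)$. Put
\[
X'=\{e\in X:\ e_s\text{ visits }u\text{ and }e_s(u)=a\}.
\]
This is a nonempty proper subset of $X$. Consider any $e\in X'$.

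Since $\gamma$ does not cover $e_s$, the element $e$ is $\bar s$-blocked in $X$. The elements that witness this have the same demonstration as $e$ on side $s$, so they lie in $X'$. Hence $e$ is $\bar s$-blocked in $X'$.

Next, $e$ is $s$-blocked in $X$ at some node $u'$ of $e_s$, which is no shorter than $u$. If $u'\ne u$, every demonstration that visits $u'$ also visits $u$ and has token $a$ there, so $e$ is $s$-blocked in $X'$. If $u'=u$, then $u$ is telling, so $\alpha^s_{u,a}$ covers $e_{\bar s}$.

Thus $X'$ is a trap with side $\bar s$ and guess $\alpha^s_{u,a}$. This contradicts minimality and proves the claim.

Now start from $X=\D^2$ and repeatedly remove an element provided by the claim. The sets $A^s_X(\tau,u)$ only shrink. Let $\sigma^s_\tau(u)$ be the value of $A^s_X(\tau,u)$ at the first time it has size at most $c$. Suppose $e$ is not $s$-blocked in the current $X$ when it is removed. At each telling node $u$ of $e_s$, we then have $e_s(u)\in A^s_X(e_{\bar s},u)\subseteq\sigma^s_{e_{\bar s}}(u)$.
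\end{proof}

The second lemma concerns one demonstration and $k$ players who each hold a single token. Information needs to flow in only one direction here.

\begin{lemma}[One demonstration and $k$ tokens]
\label{lem:count}
Let $E\subseteq\D\times\Sigma^k$. Suppose there are $c$-guesses $\rho_b$ and sets $L^j_{u,a}(b_{-j})$ of at most $c$ tokens such that, for every $(\tau,b)\in E$ and every node $u$ of $\tau$,
\begin{equation}
\label{eq:dichotomy}
\tau(u)\in\rho_b(u)\qquad\text{or}\qquad b_j\in L^j_{u,\tau(u)}(b_{-j})\ \text{ for some }j\in[k].
\end{equation}
Let $c'=2(k+1)c(c+1)$. Then there are $c'$-guesses $\sigma_b$ and sets $L^j(\tau,b_{-j})$ of at most $c'$ tokens such that, for every $(\tau,b)\in E$, either $\sigma_b$ covers $\tau$, or $b_j\in L^j(\tau,b_{-j})$ for some $j$.
\end{lemma}

\begin{proof}
A \emph{line} in $\Sigma^k$ is specified by a direction $j$ and the values of all other coordinates. For $w\colon\Sigma^k\to[0,\infty)$, define
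\[
|w|=\sum_bw(b),\qquad G(w)=\sum_{\text{lines }\ell}\ \max_{b\in\ell}w(b),\qquad \Delta(w)=|w|-CG(w),
\]
where $C=c(c+1)$. Note that $\Delta(w+w')\ge\Delta(w)+\Delta(w')$.

Fix a probability distribution $\mu$ on $E$, extended by zero. We define weights from the leaves upward. For a prefix $h$ that is empty or ends in a token, let $w_h=\mu(h,\cdot)+\sum_xw_{(h,x)}$. For a node $u$, let $w_u(b)$ be the sum of the $c$ largest among the numbers $w_{(u,a)}(b)$, $a\in\Sigma$. For each $b$, consider the $c$-guess that keeps these $c$ tokens at every node. Together these guesses cover $\mu$-mass $|w_\emptyset|$.

We claim that $\Delta(w_u)\ge\sum_a\Delta(w_{(u,a)})$ at every node $u$. For $s>0$, let $N_b(s)$ count the tokens $a$ with $w_{(u,a)}(b)>s$, and let $N_\ell(s)$ count those with $\max_\ell w_{(u,a)}>s$. Then
\begin{align*}
\sum_a|w_{(u,a)}|-|w_u|&=\int_0^\infty\sum_b(N_b(s)-c)_+\,ds,\\
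\sum_aG(w_{(u,a)})-G(w_u)&\ge\int_0^\infty\sum_\ell(N_\ell(s)-c)_+\,ds.
\end{align*}
The inequality holds because $\max_\ell w_u$ is at most the sum of the $c$ largest numbers $\max_\ell w_{(u,a)}$.

Fix $s$, and a point $b$ with $N_b>c$. At least $N_b-c$ of the tokens $a$ counted by $N_b$ lie outside $\rho_b(u)$. For each of them some $(\tau,b)\in E$ has $\tau(u)=a$, so \eqref{eq:dichotomy} gives a direction $j$ with $b_j\in L^j_{u,a}(b_{-j})$. Charge $(b,a)$ to $(\ell,a)$, where $\ell$ is the line through $b$ in that direction. This line has $N_\ell\ge N_b>c$, the token $a$ is counted by $N_\ell$, and $(\ell,a)$ is charged at most $c$ times. Therefore
\[
\sum_b(N_b-c)_+\le c\sum_{\ell:\,N_\ell>c}N_\ell\le C\sum_\ell(N_\ell-c)_+,
\]
which proves the claim.

Applying the claim and superadditivity throughout the tree gives $|w_\emptyset|\ge\Delta(w_\emptyset)\ge\sum_\tau\Delta(\mu(\tau,\cdot))$, that is,
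\[
|w_\emptyset|+C\sum_\tau G(\mu(\tau,\cdot))\ge1 .
\]
So for every $\mu$ there are $c$-guesses $\gamma_b$ and predictions $p_j(\tau,b_{-j})\in\Sigma$ for which
\[
\mathbf 1\{\gamma_b\text{ covers }\tau\}+C\sum_j\mathbf 1\{p_j(\tau,b_{-j})=b_j\}
\]
has $\mu$-mean at least $1$. By the minimax theorem, some random choice of $(\gamma,p)$ gives this quantity mean at least $1$ at every $(\tau,b)\in E$. At each such point, either $\gamma_b$ covers $\tau$ with probability at least $1/2$, or some $p_j$ is correct with probability at least $1/(2kC)$. Let $\sigma_b(u)$ consist of the tokens that lie in $\gamma_b(u)$ with probability at least $1/2$. Let $L^j(\tau,b_{-j})$ consist of the values that $p_j(\tau,b_{-j})$ takes with probability at least $1/(2kC)$. These sets have at most $2c$ and $2kC$ elements.
\end{proof}

\subsection{A Mistake Bound Independent of the Length}

In the next two lemmas, player $i\in[n]$ announces guesses as a function of $\tau_{-i}$. It suffices to prove them for demonstrations of bounded length over finitely many contexts and tokens. Indeed, the subsets of $\Sigma$ of size at most $c$ form a compact subset of $\{0,1\}^\Sigma$, so strategies form a compact product space. Success on one tuple depends on finitely many membership bits, and is thus a closed condition. Our bounds do not depend on the finite restriction, so one strategy succeeds on all tuples.

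We also use the following observation.
\begin{itemize}[leftmargin=2.8em]
\item[(F3)] If every two vertices of a digraph are joined by at least one arc, then at most $2r+1$ vertices have out-degree at most $r$. Indeed, any $m$ such vertices satisfy $\binom m2\le mr$.
\end{itemize}

\begin{lemma}[Short lists]
\label{lem:lists}
Let $n\ge d+1$ and $c=(4n^4)^{2^{d+1}}$. There is a strategy in which each player announces a $c$-guess and, for every realizable $(\tau_1,\dots,\tau_n)$, fewer than $2^{d+1}$ players fail to cover their demonstration.
\end{lemma}

\begin{proof}
Consider a more general game with $m\le n$ demonstrations and $k$ public contexts $x_1,\dots,x_k$, which carry tokens $b=(b_1,\dots,b_k)$. The whole collection is realizable. In addition to the $m$ players who hold demonstrations, there are $k$ \emph{token players}. Token player $l$ announces a list, and succeeds if it contains $b_l$. Each player sees everything except what she holds.

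We prove the following by downward induction on $k\le d+1$. There is a strategy with lists and guesses of size $c_k$ under which some token player succeeds, or at most $r_k=2^{d+1-k}-1$ demonstrations are uncovered. Here $c_{d+1}=1$ and $c_k=4n^4c_{k+1}^2$. The lemma is the case $k=0$, $m=n$.

For $k=d+1$, the set of realizable $b$ contains no pseudo-cube. We can therefore remove its elements one at a time so that each, when removed, is the last on some line. Let each token player predict according to the last element removed from her line. Then one of them succeeds.

Now let $k\le d$ and $r=r_{k+1}$. For each $i\in[m]$ and each node $u$, consider the game in which $\tau_i$ is replaced by a new token player, whose public context is the context of $u$ and whose token is $a$. The strategy for $k+1$ provides:
\begin{itemize}[itemsep=0pt,topsep=2pt]
\item a list $\rho^i(u)$ for the new player, determined by $(b,\tau_{-i})$;
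\item a list $L^{il}_{u,a}$ for each old token player $l$, determined by $(b_{-l},\tau_{-i})$;
\item a guess $\alpha^{ij}_{u,a}$ for each $j\ne i$, determined by $b$ and the demonstrations other than $\tau_i,\tau_j$.
\end{itemize}
For every node $u$ of $\tau_i$, with $a=\tau_i(u)$, at least one of the following holds:
\begin{enumerate}[label=(\Alph*),itemsep=0pt,topsep=2pt]
\item $a\in\rho^i(u)$;
\item $b_l\in L^{il}_{u,a}$ for some $l$;
\item $\alpha^{ij}_{u,a}$ covers $\tau_j$ for all but at most $r$ indices $j\ne i$.
\end{enumerate}

For each pair $\{i,j\}$, and each value of $b$ and of the remaining demonstrations, apply Lemma~\ref{lem:pair} to $\alpha^{ij}$ and $\alpha^{ji}$. This gives guesses $\sigma^{ij}$ determined by $(b,\tau_{-i})$. Draw an arc $i\to j$ if $\sigma^{ij}$ covers $\tau_i$ at every node $u$ for which $\alpha^{ij}_{u,\tau_i(u)}$ covers $\tau_j$. Every pair is joined by an arc. By (F3), all but at most $2r+1=r_k$ players have out-degree greater than $r$.

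Let $i$ be such a player, and let $\bar\rho^i(u)=\rho^i(u)\cup\bigcup_j\sigma^{ij}(u)$. This is an $nc_{k+1}$-guess determined by $(b,\tau_{-i})$. If (C) holds at $u$, then $\alpha^{ij}_{u,a}$ covers $\tau_j$ for some out-neighbor $j$ of $i$, and so $a\in\bar\rho^i(u)$. Hence, at every node of $\tau_i$, either $\bar\rho^i$ covers $\tau_i$ or (B) holds. This is condition \eqref{eq:dichotomy}.

For each $i$ and each value of $\tau_{-i}$, apply Lemma~\ref{lem:count} to the set of all $(\tau_i,b)$ that satisfy this condition. Player $i$ announces the resulting guess. Each token player announces the union over $i$ of her resulting lists. If no token player succeeds, then every player of out-degree greater than $r$ covers her demonstration. All sizes are at most $2n(k+1)\cdot nc_{k+1}(nc_{k+1}+1)\le c_k$.
\end{proof}

\begin{lemma}[Few policies]
\label{lem:policies}
Fix a $c$-guess $\lambda$ and $n\ge1$. Let $L_0=1$ and $L_k=(Q_k+1)^{nQ_k}$, where $Q_k=c^2L_{k-1}$. There is a strategy in which each player announces $L_d$ many $1$-guesses and, for every realizable $(\tau_1,\dots,\tau_n)$ whose members are covered by $\lambda$, fewer than $2^d$ players have no guess that covers their demonstration.
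\end{lemma}

\begin{proof}
A \emph{system} is a family $\K$ of finite partial functions from $\X$ to $\Sigma$ that is closed under restriction. Its dimension is at most $k$ if there are no $k+1$ distinct contexts, with two tokens for each, such that all $2^{k+1}$ assignments lie in $\K$. A tuple of demonstrations belongs to $\K$ if its set of context--token pairs does. The realizable sets form a system of dimension at most $d$.

We prove by induction on $k$ that, for systems of dimension at most $k$ and at most $n$ players, $L_k$ guesses per player leave at most $2^k-1$ failures. If $k=0$, each context has at most one possible token, and nobody fails.

Let $k\ge1$, $r=2^{k-1}-1$ and $Q=Q_k$. For a context $x$ and tokens $a\ne a'$, the system
\[
\K^{x,a,a'}=\bigl\{Z:\ Z\cup\{(x,a)\}\in\K\text{ and }Z\cup\{(x,a')\}\in\K\bigr\}
\]
has dimension at most $k-1$. For a player $i$ and a node $u$ with context $x$, let the other players use the strategies for $\K^{x,a,a'}$, for all distinct $a,a'\in\lambda(u)$. Enumerate the resulting guesses of player $j$ as $\alpha^{ij}_{u,q}$, $q\in[Q]$, padding with empty guesses. They depend on neither $\tau_i$ nor $\tau_j$.

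At a node $u$ of $\tau_i$, player $i$ can compute the tokens $a\in\lambda(u)$ for which $\tau_{-i}$ together with $(x,a)$ belongs to $\K$. The true token is among them. If it is the only one, she predicts it. Otherwise call $u$ \emph{ambiguous}. In that case $\tau_{-i}$ belongs to one of the systems $\K^{x,a,a'}$, so
\begin{equation}
\label{eq:ambiguous}
\text{for all but at most $r$ indices $j\ne i$, some $\alpha^{ij}_{u,q}$ covers $\tau_j$.}
\end{equation}

For each pair $\{i,j\}$, each value of the remaining demonstrations, and each $q,q'\in[Q]$, apply Lemma~\ref{lem:pair} to the $1$-guesses $\alpha^{ij}_{u,q}$ and $\alpha^{ji}_{u,q'}$, which ignore the token at $u$. This gives $1$-guesses $\sigma^{ij}_{q,q'}$ and $\sigma^{ji}_{q',q}$, determined by $\tau_{-i}$ and $\tau_{-j}$ respectively. Call $\sigma^{ij}_{q,q'}$ \emph{sound} if it covers $\tau_i$ at every node $u$ for which $\alpha^{ij}_{u,q}$ covers $\tau_j$. At least one of the two guesses is sound.

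Draw an arc $i\to j$ if for every $q$ there is a $q'$ such that $\sigma^{ij}_{q,q'}$ is sound. If this arc is absent, then for some $q$ all the guesses $\sigma^{ji}_{q',q}$ are sound, and so $j\to i$. By (F3), all but at most $2^k-1$ players have out-degree greater than $r$.

Player $i$ announces one guess for each partial map $\psi$ from pairs $(j,q)$ to $[Q]$. There are at most $L_k$ such maps. At an ambiguous node $u$, this guess finds a pair $(j,q)$ in the domain of $\psi$ for which $\alpha^{ij}_{u,q}$ covers $\tau_j$, and follows $\sigma^{ij}_{q,\psi(j,q)}$. It is empty if there is no such pair. All of this can be computed from $\tau_{-i}$.

Suppose $i$ has out-degree greater than $r$. Take a map $\psi$ with domain $\{j:i\to j\}\times[Q]$ that selects sound guesses. By \eqref{eq:ambiguous}, a suitable pair exists at every ambiguous node of $\tau_i$. By soundness, the guess for $\psi$ covers $\tau_i$.
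\end{proof}

\begin{lemma}
\label{lem:start}
There is a number $M_d$, depending only on $d$, with $\log^*M_d=O(d)$, and a learner that uses $O(2^d)$ demonstrations, such that for every realizable $P$ its output satisfies $\Pr[\mis(\pi,\tau)>M_d]\le1/20$. The probability is over the learner's output and a fresh $\tau\sim P$.
\end{lemma}

\begin{proof}
Let $n=60\cdot2^d$. Choose a uniformly random player, give the other players independent demonstrations, and let $\lambda$ be her guess from Lemma~\ref{lem:lists}. Since $\tau$ completes an i.i.d.\ tuple, $\lambda$ fails to cover it with probability at most $2^{d+1}/n$.

Repeat this with fresh demonstrations and Lemma~\ref{lem:policies}, replacing each demonstration that $\lambda$ does not cover by the empty one. We obtain $L_d$ many $1$-guesses, one of which covers $\tau$ except with total probability $3\cdot2^d/n=1/20$. Let $\pi$ follow the first of these guesses that has covered all earlier steps, predicting arbitrarily if that guess offers no token. Each mistake eliminates a guess, so we can take $M_d=L_d$. The recursion for $L_k$ gives $\log^*L_d=O(d)$.
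\end{proof}

\subsection{Removing the Mistakes}

Fix a policy $\pi$. A \emph{marked} demonstration has one distinguished node at which $\pi$ errs, or no distinguished node if $\pi$ never errs on it. A policy \emph{serves} a marked demonstration if it is correct at the mark and at every node where $\pi$ is correct. For $n\ge d$, put
\[
D_n=(C_0+12)\,d\log(en/d).
\]
The next proof counts shattered sets, a potential used in \citep{Hanneke,AHHM,GHMS}.

\begin{lemma}[Patches]
\label{lem:patch}
There is a randomized, permutation-invariant rule that maps $n-1$ marked demonstrations to one of at most $3^n$ policies, called a \emph{patch}, with the following property. For any $n$ marked demonstrations that are jointly realizable, the expected number of them not served by the patch built from the others is at most $D_n$.
\end{lemma}

\begin{proof}
If demonstration $j$ has a mark, let $x_j$ be its context, $a_j$ the true token, and $b_j\ne a_j$ the token of $\pi$. Let $\F_S$ be the set of generators that agree with the entire demonstrations indexed by $S$. Say that a class \emph{shatters} a set $J$ of indices with marks if it realizes all of $\prod_{j\in J}\{a_j,b_j\}$ on $(x_j)_{j\in J}$. Let $\Phi(R,S)$ be the number of sets $J\subseteq R$ shattered by $\F_S$. The empty set is shattered, and shattered sets have size at most $d$. Hence
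\[
0\le\log\Phi\le\Gamma:=d\log(en/d).
\]

The rule draws $(p,q)$ uniformly from $[0,1/2]^2$. It then places each given demonstration independently in $R$ with probability $p$, in $S$ with probability $q$, and in neither otherwise. Among the sets counted by $\Phi(R,S)$, let $\phi(x,b)$ be the fraction that are still shattered by $\{f\in\F_S:f(x)=b\}$. At a node $u$ with context $x$, the patch outputs $\pi(u)$ if $\phi(x,\pi(u))\ge2/3$. Otherwise it outputs $\OIG_Z(x)$, where $Z$ consists of all the given pairs $(x_j,a_j)$.

Let $(R,S)$ be drawn from the demonstrations other than $i$. We claim that demonstration $i$ is served unless
\begin{equation}
\label{eq:bad}
\Phi(R,S\cup\{i\})<\tfrac23\Phi(R,S),\quad\text{or}\quad
\Phi(R\cup\{i\},S)\ge\tfrac43\Phi(R,S),\quad\text{or}\quad
\OIG_Z(x_i)\ne a_i,
\end{equation}
where the last event is considered only if $i$ has a mark. Suppose that none of these occurs. Then $\phi(x,y)\ge2/3$ for every pair $(x,y)$ of demonstration $i$, so the patch keeps every correct token of $\pi$. If also $\phi(x_i,b_i)\ge2/3$, at least a third of the shattered sets $J$ would survive both $a_i$ and $b_i$. Each of these gives a shattered set $J\cup\{i\}$, so the second event would occur. Hence the patch outputs $\OIG_Z(x_i)=a_i$ at the mark.

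Let $F(p,q)$ be the mean of $\log\Phi$ when all $n$ demonstrations are placed at random. Differentiating the product measure gives
\[
\frac{\partial F}{\partial p}=\sum_i\E\log\frac{\Phi(R\cup\{i\},S)}{\Phi(R,S)},\qquad
-\frac{\partial F}{\partial q}=\sum_i\E\log\frac{\Phi(R,S)}{\Phi(R,S\cup\{i\})},
\]
where $(R,S)$ omits $i$ in the $i$-th term. All these logarithms are nonnegative. Since $0\le F\le\Gamma$, each sum has mean at most $2\Gamma$ over $(p,q)$. By Markov's inequality, the first two events in \eqref{eq:bad} occur for at most $2\Gamma/\log\frac32+2\Gamma/\log\frac43\le12\Gamma$ indices in expectation. By Lemma~\ref{lem:oig}, the third occurs for at most $C_0d$ indices.
\end{proof}

\begin{lemma}[From $M$ mistakes to $\log^2M$]
\label{lem:log}
There is a universal constant $C_1\ge10$ such that, given $\pi$, an integer $M\ge1$, and $n-1$ demonstrations from a realizable $P$, where $n\ge d$, one can construct a policy $\pi'$ with
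\[
\Pr\bigl[\mis(\pi,\tau)\le M\ \text{ and }\ \mis(\pi',\tau)>C_1n\log^2(M+2)\bigr]\le4D_n/n .
\]
\end{lemma}

\begin{proof}
Replace every demonstration on which $\pi$ makes more than $M$ mistakes by the empty one. Over all choices of marks, the training demonstrations give at most $(3M)^n$ patches. Let $\mathcal V$ consist of all plurality votes of $B=\lceil8\log(M+2)\rceil$ patches, with repetition allowed. Let $\pi'$ be the halving algorithm \citep{Littlestone}: it predicts the most common token among the members of $\mathcal V$ that were correct at all earlier steps. If some member is correct on all of $\tau$, then
\[
\mis(\pi',\tau)\le\log_2|\mathcal V|\le Bn\log_2(3M)\le C_1n\log^2(M+2).
\]
By exchangeability, it suffices to show that among any $n$ jointly realizable demonstrations with at most $M$ mistakes each, all but at most $4D_n$ have such a perfect vote built from the others.

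Consider the finite game in which player $i$ chooses her mark, and receives the probability that the patch built from the others does not serve her. By Lemma~\ref{lem:patch}, the payoffs always sum to at most $D_n$. Take a mixed Nash equilibrium \citep{Nash}. All but at most $4D_n$ players have expected payoff at most $1/4$, and for such a player every mark has expected payoff at most $1/4$.

Draw a patch for this player using the equilibrium marks of the others. Its distribution does not depend on her own mark. It is correct at any given mistake of $\pi$ with probability at least $3/4$. It is also correct at all the other nodes simultaneously with probability at least $3/4$. Among $B$ independent patches, each of these at most $M+1$ requirements is met by a strict majority except with probability $e^{-B/8}\le1/(M+2)$, by Hoeffding's inequality. Some vote therefore meets all of them.
\end{proof}

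\begin{lemma}[From $M$ mistakes to none]
\label{lem:clean}
Given $\pi$, an integer $M\ge1$, and $O(d\log d+d(\log^*M)^3)$ demonstrations from a realizable $P$, one can construct a random policy $\pi'$ with $\Pr[\mis(\pi,\tau)\le M\text{ and }\mis(\pi',\tau)>0]\le1/20$.
\end{lemma}

\begin{proof}
First apply Lemma~\ref{lem:log} repeatedly with fresh samples and a common $n$. The mistake bound evolves as $M_0=M$ and $M_{r+1}=\lceil C_1n\log^2(M_r+2)\rceil$. While $\log(M_r+2)>C_1n\ge10$, we have $M_{r+1}\le\lceil\log^3(M_r+2)\rceil$. Once this condition fails, the next bound is at most $M_*=\lceil(C_1n)^3\rceil$. So at most $R=O(\log^*M)$ rounds are needed, whatever $n$ is. Choose $n=O(dR^2)$ with $4D_n/n\le1/(40R)$. From $O(dR^3)$ demonstrations we obtain a policy $\pi_0$ with
\[
\Pr[\mis(\pi,\tau)\le M\text{ and }\mis(\pi_0,\tau)>M_*]\le1/40 .
\]

Next choose $n'=O(d)$ with $D_{n'}/n'\le\gamma:=1/640$. Given $\pi_r$, draw $n'-1$ fresh demonstrations, mark a uniformly random mistake in each that has one, and build a patch $g$. Call round $r$ \emph{bad} for $\tau$ if $g$ errs at a node where $\pi_r$ is correct, or at more than half of the mistakes of $\pi_r$. In a bad round, $g$ fails to serve $\tau$ for at least half of its possible marks. By Lemma~\ref{lem:patch} and exchangeability, a round is thus bad with probability at most $2\gamma$.

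Let $\pi_{r+1}$ follow $g$ up to the first step at which $g$ is wrong and $\pi_r$ is right, and follow $\pi_r$ afterwards. Write $m_r=\mis(\pi_r,\tau)$. Then $m_{r+1}\le m_r+1$ always, and $m_{r+1}\le m_r/2$ if the round is not bad. So $\log(1+2m_r)$ increases by at most $\log3$ in a bad round. In any other round it does not increase, and it decreases by at least $\log\frac32$ if $m_r\ge1$.

Run $R'=\lceil200\log(1+2M_*)\rceil$ rounds, and let $\beta$ be the number of bad ones. If $m_0\le M_*$, then at most $2.5\log(1+2M_*)+4\beta$ indices $r<R'$ have $m_r\ge1$. Output $\pi'=\pi_r$ for a uniformly random $r<R'$. The probability that $m_0\le M_*$ and $\pi'$ errs on $\tau$ is at most $1/80+8\gamma=1/40$. This second part uses $O(dR')=O(d\log(2dR))$ demonstrations.
\end{proof}

\subsection{From Constant Risk to the Optimal Rate}

The last lemma combines concatenation with two known devices: the out-of-bag argument, used as in \citep{ALM}, and the suffix averaging of Aden-Ali et al.~\citep{ACSZ}. The \emph{majority vote} of a random policy outputs, at each node, the token of probability greater than $1/2$ if there is one, and a fixed token otherwise. It errs on a demonstration only if the random policy errs on it with probability at least $1/2$.

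\begin{lemma}
\label{lem:rate}
Let $n\ge2$. Suppose a randomized learner $A$ uses $m\ge1$ demonstrations and has expected risk at most $1/10$ on every realizable distribution over demonstrations of at most $nT$ steps. Then some learner, given $n$ demonstrations of at most $T$ steps from a realizable distribution, has risk $O((m+\log(1/\delta))/n)$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Let $Z$ be a sample of size $k-1$, where $k\le n$, and put $q=\lfloor k/(10(m+1))\rfloor$. If $q=0$, let $B_Z$ be a fixed policy. Otherwise define a random policy as follows. Draw $mq$ demonstrations from $Z$ with replacement, concatenate them into $m$ blocks of $q$, and run $A$ on the blocks to get $\pi$. Draw $\ell$ uniformly from $\{0,\dots,q-1\}$, and concatenate $\ell$ further draws into a preamble $h$. The random policy is $u\mapsto\pi(h\circ u)$. Let $B_Z$ be its majority vote, which does not depend on the order of $Z$.

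We claim that every realizable sample $S$ of size $k$ has at most $K=20(m+1)$ indices $i$ for which $B_{S_{-i}}$ errs on $\tau_i$. This is trivial if $q=0$. Otherwise let $I$ be the set of these indices. Draw $m$ training blocks and one test block from $S$ itself. The output of $A$ errs on the test block with probability at most $1/10$.

A given index $i$ is absent from the training blocks and from the first $\ell$ draws of the test block with probability at least $9/10$. On that event these draws are uniform on $S_{-i}$. So for $i\in I$ and uniform $\ell$, the policy makes no mistake on the first $\ell$ test draws, and would err on $\tau_i$ if it came next, with probability at least $\frac9{10}\cdot\frac12-\frac1{10}\ge\frac1{10}$. The next draw is $i$ with probability $1/k$. Summing over the position and the index of the first draw with a mistake gives
\[
\frac1{10}\ge q\cdot\frac{|I|}k\cdot\frac1{10}.
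\]
Hence $|I|\le k/q\le K$, which proves the claim.

Now let $\tau_1,\dots,\tau_n$ be the training sample, and let $k$ range over $\{\lceil n/2\rceil,\dots,n-1\}$. Let $B_k$ be the policy $B_Z$ for $Z=(\tau_1,\dots,\tau_k)$. Let $r_k$ be its risk, and let $\xi_k$ indicate that it errs on $\tau_{k+1}$. Condition on the multiset $\{\tau_1,\dots,\tau_{k+1}\}$ and on all later demonstrations. This determines $\xi_{k'}$ for $k'>k$, and by the claim $\xi_k=1$ with conditional probability at most $K/(k+1)$. Therefore
\[
\E\exp\Bigl(\sum_k\xi_k\Bigr)\le\prod_k\Bigl(1+\frac{(e-1)K}{k+1}\Bigr)\le e^{2K}.
\]
In the forward direction, $\E[e^{-\xi_k}\mid\tau_1,\dots,\tau_k]\le e^{-r_k/2}$, so $\E\exp(\sum_k(r_k/2-\xi_k))\le1$. Two applications of Markov's inequality give $\sum_kr_k\le4K+4\log(2/\delta)$ with probability at least $1-\delta$. Output the majority vote of $B_k$ for uniform $k$. Its risk is at most $2\sum_kr_k/\lfloor n/2\rfloor$.
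\end{proof}

\subsection{Putting the Pieces Together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We give two learners to which Lemma~\ref{lem:rate} applies. The first runs Lemma~\ref{lem:start}, and then Lemma~\ref{lem:clean} with $M=M_d$. It has expected risk at most $1/10$ on demonstrations of any length, and it uses $O(2^d+d^4)=O(2^d)$ of them. The second, for finite $T$, runs Lemma~\ref{lem:clean} from an arbitrary policy with $M=nT$. It has expected risk at most $1/20$ on demonstrations of at most $nT$ steps, and it uses $O(d\log d+d(\log^*(nT))^3)$ of them. Apply Lemma~\ref{lem:rate} to whichever uses fewer.
\end{proof}

\section{Imitating a Memoryless Expert Requires Memory}
\label{sec:memory}

Say that a policy has \emph{window} $w$ if its token depends only on the current context and the previous $w$ steps. The expert has window $0$. So does any vote of generators in $\F$, and so does the output of any single-token learner. When the Graph dimension is finite, window $0$ suffices for a length-independent rate \citep{ALM}. In general no fixed window does.

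\begin{proposition}
\label{prop:memory}
There is a class $\F$ of DS dimension at most $1$ with the following property. For all $n\ge1$ and $w\ge0$ there is a length $T$ such that every learner that uses $n$ demonstrations and outputs a policy of window $w$ has expected risk at least $1/4$ on some realizable distribution over demonstrations of $T$ steps.
\end{proposition}

\begin{proof}
Brukhim et al.~\citep{BCDMY} construct a class $\mathcal H$ of Natarajan dimension $1$ and infinite DS dimension. Our contexts are a blank and all \emph{comparisons} $(x,\{a,a'\})$, where $x$ is in the domain of $\mathcal H$ and $a\ne a'$ are labels. For $h\in\mathcal H$, let $f_h$ output a fixed token on the blank. On a comparison, let it output $h(x)$ if $h(x)\in\{a,a'\}$, and a token private to $h$ otherwise. Put $\F=\{f_h:h\in\mathcal H\}$.

Suppose $\F$ has a pseudo-cube on two contexts. Neither is the blank, and by (F1) no private token appears. The pseudo-cube is then all of $\{a,a'\}\times\{b,b'\}$, on comparisons $(x,\{a,a'\})$ and $(x',\{b,b'\})$. If $x=x'$, both coordinates equal $h(x)$, which is impossible. If $x\ne x'$, then $\mathcal H$ has Natarajan dimension at least $2$. Since projections of pseudo-cubes are pseudo-cubes, $\F$ has DS dimension at most $1$.

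Take a pseudo-cube of $\mathcal H$ on $2n$ points, let $Y$ be its finite set of labels, and let $h$ realize a uniformly random element of it. The environment draws one of the $2n$ points $x$ uniformly. It then presents the comparisons $(x,\{h(x),a\})$ for all $a\in Y\setminus\{h(x)\}$ in a fixed order, each preceded by $w$ blanks. Thus $T=(w+1)(|Y|-1)$, and a demonstration is a function of $(x,h(x))$.

A policy of window $w$ answers each comparison as a function of that comparison alone. It is correct on the demonstration only if $h(x)$ wins all of its comparisons at $x$, and at most one label of $Y$ can do so. The policy therefore defines a prediction of $h(x)$ whose error is at most its risk. By (F2), this error is at least $1/4$ on average over $h$.
\end{proof}

On this class, Theorem~\ref{thm:main} gives risk $O((1+\log(1/\delta))/n)$ at every length.

\section{Additional Related Work}
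\label{sec:related}

\paragraph{The Horizon in Imitation Learning.}
Classical reductions bound the error of a trajectory by summing errors over its steps \citep{RB}. Rajaraman et al.~\citep{RYJR} study the minimax rates in tabular environments. Foster, Block and Misra~\citep{FBM} show that behavior cloning has no explicit dependence on the horizon when the policy class is finite or has controlled covering numbers. Rohatgi et al.~\citep{Rohatgi} study misspecification, and Doron-Arad, Mehalel and Mossel~\citep{DMMs} study stochastic generators. Our expert is deterministic and realizable, and the environment is unrestricted.

\paragraph{Multiclass and Partial Concept Classes.}
Learning beyond uniform convergence was developed in \citep{DS,BCDMY,AHHM}. Hanneke, Mehalel and Moran~\citep{HMM} raise infinite alphabets as a direction for CoT learning, and note that their tools do not apply there. Their use of bounded sample compression cannot be extended to all learnable classes, since some have no such scheme \citep{Pab24}. The private tokens of Remark~\ref{rem:blackbox} and Proposition~\ref{prop:memory} are a device from \citep{DS,Pab24}.

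\end{document}
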